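# Mixing Coefficients Across Parallel Paths: Data Processing Inequalities of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahsen and Vidyasagar proved that the alpha-, beta- and phi-mixing coefficients obey the data processing inequality along a Markov chain $X\to Y\to Z$. We determine how far these inequalities extend when $Y$ is replaced by $d$ variables $Y_1,\dots,Y_d$ that are conditionally independent given $X$. All variables are finite-valued. In this setting the mutual information between $X$ and $Z$ is at most the sum of the mutual informations between $X$ and the $Y_i$. For the alpha-mixing coefficient, no such bound holds with a constant independent of the alphabets, even for $d=2$ and uniform marginals.

We then find the correct replacement. If $X$ takes at most $n\ge3$ values and $\alpha(X,Y_i)\le\epsilon_i$, the largest possible value of $\alpha(X,Z)$ is, up to absolute constants, $\min\{1,p\}$, where
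$$\prod_{i=1}^d\Big(1+\frac{\sqrt n\,\epsilon_i}{p}\Big)=1+\sqrt n .$$
In particular, the best constant $K$ in $\alpha(X,Z)\le K\sum_i\alpha(X,Y_i)$ has order $n^{1/2-1/(2d)}/d$ for $d\le\log n$, and order $\sqrt n/\log n$ for larger $d$. We also give the optimal orders for $\beta(X,Z)$, for $\phi(Z|X)$, and, when $X$ is uniform, for $\phi(X|Z)$.

## I. Introduction

A basic requirement on a measure of dependence is that processing should not increase it. Cover and Thomas [2, Sec. 2.8] summarize the data processing inequality (DPI) for mutual information by saying that

> "no clever manipulation of the data can improve the inferences that can be made from the data."

Ahsen and Vidyasagar [1] established the same principle for three mixing coefficients. For example, if $X\to Y\to Z$ is a Markov chain, then
$$\alpha(X,Z)\le\min\{\alpha(X,Y),\alpha(Y,Z)\}.$$
Equality holds when $X=Y=Z$, so this bound cannot be lowered in general. Its limitation is that $X$ must influence $Z$ through a single intermediary.

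Suppose instead that there are $d$ intermediaries $Y_1,\dots,Y_d$, conditionally independent given $X$. Mutual information handles this case easily:
$$I(X,Z)\le H(Y_1,\dots,Y_d)-\sum_iH(Y_i|X)\le\sum_{i=1}^d I(X,Y_i).\tag{1}$$
We ask what takes the place of (1) for mixing coefficients. For finite-valued variables, we obtain the following answers.

1. The analog of (1) fails for $\alpha$ by a power of the alphabet size. For every $d\ge2$ there are networks in which all variables are uniform on $n$ values, every link has $\alpha=O(n^{-(d-1)/(2d)})$, and $\alpha(X,Z)$ tends to its maximum value $1/4$ as $n\to\infty$ (Theorem 1).
2. Suppose that, for each $i$, at least one of $X,Y_i$ takes at most $n$ values. We bound $\alpha(X,Z)$ by an explicit function of $n$ and the numbers $\alpha(X,Y_i)$ (Theorem 2). For every $n\ge3$, every $d$, and all prescribed bounds on these numbers, we construct a network that attains the resulting bound up to an absolute constant (Theorem 3). This is the main result.
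3. The coefficients $\beta(X,Z)$ and $\phi(Z|X)$ satisfy (1) up to a factor of $2$ (Theorem 4). The coefficient $\phi(X|Z)$ satisfies a multiplicative inequality, which has the optimal order when $X$ is uniform (Theorem 5).

The best earlier bound for item 2 that we know comes from passing through the $\beta$-mixing coefficient. Bradley [3] showed that $\beta\le\sqrt{8n}\,\alpha$ when one of the two variables takes $n$ values. Combined with $2\alpha\le\beta$ and the routine Theorem 4, this gives
$$\alpha(X,Z)\le\sqrt{8n}\sum_i\alpha(X,Y_i).$$
Our results show that this constant never has the right order as $n\to\infty$. For two paths the correct order is $n^{1/4}$, and for an unrestricted number of paths it is $\sqrt n/\log n$.

Two other lines of work are nearby. Subadditivity of $\alpha$ is classical for mutually independent pairs $(X_i,Y_i)$; see [4]. Here all paths share one source, and that result does not apply. Data processing in networks has been studied through contraction coefficients of channels [5], [6]. Those results concern mutual information and total variation, rather than the cut-type norm that defines $\alpha$.

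The mechanism behind our examples is familiar in cryptography. By the leftover hash lemma [7], a short random hash of $X$ is nearly independent of any fixed predicate of $X$, which is the basis of entropic security [8]. Enough independent hashes nevertheless determine $X$. The new content is the upper bound, which shows that suitably weighted hashes are the worst case for all values of the parameters.

The question also bears on the application that motivated [1]. There, as in ARACNE [9], the DPI is used to recognize indirect interactions in a gene network. A regulator may reach its target along several paths. Our results say how strong such an indirect interaction can appear, according to the coefficient used to measure it.

## II. Definitions of Mixing Coefficients and Parallel Networks

All random variables take finitely many values, and values of probability zero are discarded. Logarithms are natural unless a base is shown. We write $u_+=\max\{u,0\}$ and $\log_+u=(\log u)_+$.

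Let $(X,Y)$ have joint distribution $\theta$ and marginals $\mu,\nu$. Put
$$\gamma(x,y)=\theta(x,y)-\mu(x)\nu(y),\qquad L(x,y)=\frac{\theta(x,y)}{\mu(x)\nu(y)}.$$
Let $\rho$ denote total variation distance.

**Definition 1.** The mixing coefficients are
$$\alpha(X,Y)=\max_{S,T}|\theta(S\times T)-\mu(S)\nu(T)|,\qquad \beta(X,Y)=\rho(\theta,\mu\times\nu),$$
$$\phi(X|Y)=\max_{S,\,T:\,\nu(T)>0}|\Pr\{X\in S\mid Y\in T\}-\mu(S)|.$$

We use the formulas of [1, Theorems 4 and 6]. With $f,g$ ranging over functions with values in $[-1,1]$,
$$4\alpha(X,Y)=\max_{f,g}\sum_{x,y}f(x)\gamma(x,y)g(y)=\max_f\sum_y\Big|\sum_x\big(f(x)-Ef(X)\big)\theta(x,y)\Big|.\tag{2}$$
Also,
$$\phi(X|Y)=\max_y\rho(P_{X|Y=y},\mu),\qquad \beta(X,Y)=\sum_x\mu(x)\rho(P_{Y|X=x},\nu).\tag{3}$$

**Definition 2.** The variables $(X;Y_1,\dots,Y_d;Z)$ form a **$d$-path network** if

- $Y_1,\dots,Y_d$ are conditionally independent given $X$, and
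- $X$ and $Z$ are conditionally independent given $\mathbf Y=(Y_1,\dots,Y_d)$.

The network has **size at most $n$** if, for each $i$, at least one of $X,Y_i$ takes at most $n$ values.

By the DPIs of [1, Theorems 7–9], replacing $Z$ by $\mathbf Y$ can only increase each of $\alpha(X,Z)$, $\beta(X,Z)$, $\phi(X|Z)$ and $\phi(Z|X)$. It is therefore enough to prove upper bounds for $Z=\mathbf Y$.

We write $\nu_i,\gamma_i,L_i$ for the quantities attached to $(X,Y_i)$. Put
$$Q=\nu_1\times\dots\times\nu_d,\qquad \Lambda_i(x,\mathbf y)=\prod_{j\le i}L_j(x,y_j),\qquad\Lambda_0=1.$$
Conditional independence says that
$$\Pr\{\mathbf Y=\mathbf y\mid X=x\}=\Lambda_d(x,\mathbf y)\,Q(\mathbf y).\tag{4}$$

Two classical inequalities are needed.

*Khintchine's inequality*, with Szarek's constant [10]. For real numbers $c_l$ and independent fair signs $s_l$,
$$\Big(\sum_lc_l^2\Big)^{1/2}\le\sqrt2\,E\Big|\sum_ls_lc_l\Big|.$$
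Let $B_1,\dots,B_b$ partition the range of $X$. Taking $f=s_l$ on $B_l$ in (2) and averaging over the signs gives
$$\sum_y\Big(\sum_{l=1}^b\Big(\sum_{x\in B_l}\gamma(x,y)\Big)^2\Big)^{1/2}\le\sqrt2\cdot4\alpha(X,Y).\tag{5}$$

*Grothendieck's inequality* [11], [12]. There is a constant $K_G<1.8$ such that, for vectors $u_x,w_y$ in the unit ball of a real Hilbert space,
$$\sum_{x,y}\gamma(x,y)\langle u_x,w_y\rangle\le K_G\cdot4\alpha(X,Y).\tag{6}$$
Covariance inequalities of this kind have long been used for mixing sequences of vectors; see [13].

## III. Failure of Subadditivity for the Alpha-Mixing Coefficient

The links $Y_i\to Z$ alone give no control. If $X=(Y_1,Y_2)$ is a pair of independent fair bits and $Z$ is their sum modulo two, then $\alpha(Y_i,Z)=0$ while $\alpha(X,Z)=1/4$. This is why (1) is stated in terms of the links $X\to Y_i$. The next theorem shows that for $\alpha$ even both sets of links together give no control independent of the alphabets.

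**Theorem 1.** *Let $d\ge2$, let $q$ be a prime power, and put $n=(q^{d+1}-1)/(q-1)$. There is a $d$-path network in which each of $X,Y_1,\dots,Y_d,Z$ is uniform on $n$ values,*
$$\alpha(X,Y_i)=\alpha(Y_i,Z)\le\tfrac14q^{-(d-1)/2}\le\tfrac12n^{-(d-1)/(2d)}\quad\text{for all }i,$$
*and*
$$\alpha(X,Z)\ge\frac14-\frac1{q-1}.$$

**Proof:** The projective space of dimension $d$ over $\mathbb F_q$ has $n$ points and $n$ hyperplanes. Let $X$ be a uniform point. Given $X$, let the $Y_i$ be independent uniform hyperplanes through $X$. Given these, let $Z$ be a uniform point of $\bigcap_iY_i$. Conditionally on $\mathbf Y$, the point $X$ is also uniform on this intersection. Hence $(\mathbf Y,Z)$ has the same distribution as $(\mathbf Y,X)$, and all marginals are uniform.

We bound the links by the standard eigenvalue calculation for incidence matrices [14]. Each point lies in $k=(q^d-1)/(q-1)$ hyperplanes, and two distinct points lie in $k-q^{d-1}$ common hyperplanes. Let $A$ be the incidence matrix and $J$ the all-ones matrix. Then
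$$AA^t=q^{d-1}I+(k-q^{d-1})J,$$
so $A-(k/n)J$ has operator norm $q^{(d-1)/2}$. The matrix of $\gamma_i$ is $(A-(k/n)J)/(nk)$. By (2),
$$4\alpha(X,Y_i)\le q^{(d-1)/2}/k\le q^{-(d-1)/2}.$$
The bound in terms of $n$ follows from $n\le2q^d$.

Given $X$, the $Y_i$ correspond to independent uniform lines in the $d$-dimensional space of linear forms vanishing at $X$. A uniform line lies in a given $j$-dimensional subspace with probability at most $q^{j-d}$. The $d$ lines therefore span the space except with probability at most $\sum_{j=1}^{d-1}q^{j-d}<1/(q-1)$. When they span it, $Z=X$.

Take a set $S$ of $\lfloor n/2\rfloor$ points and put $s=\mu(S)$. Then
$$\Pr\{X\in S,Z\in S\}-s^2\ge s(1-s)-\frac s{q-1}\ge\frac14-\frac1{4n^2}-\frac1{2(q-1)},$$
which gives the last claim. ∎

## IV. The Optimal Inequality for the Alpha-Mixing Coefficient

For $\epsilon_1,\dots,\epsilon_d\ge0$, not all zero, let $\Psi_n(\epsilon_1,\dots,\epsilon_d)$ be the unique $p>0$ such that
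$$\prod_{i=1}^d\Big(1+\frac{\sqrt n\,\epsilon_i}{p}\Big)=1+\sqrt n.\tag{7}$$
Set $\Psi_n(0,\dots,0)=0$. This function is homogeneous of degree one and nondecreasing in each argument. For one path, $\Psi_n(\epsilon)=\epsilon$. For two paths, (7) is a quadratic equation, and $\Psi_n$ has the order of
$$\epsilon_1+\epsilon_2+n^{1/4}\sqrt{\epsilon_1\epsilon_2}.$$

**Theorem 2.** *Let $n\ge2$. Every $d$-path network of size at most $n$ satisfies*
$$\alpha(X,Z)\le180\,\Psi_n\big(\alpha(X,Y_1),\dots,\alpha(X,Y_d)\big).$$

**Theorem 3.** *Let $n\ge3$ and $\epsilon_1,\dots,\epsilon_d\ge0$. There is a $d$-path network in which $X$ takes at most $n$ values, $Z$ is binary, $\alpha(X,Y_i)\le\epsilon_i$ for all $i$, and*
$$\alpha(X,Z)\ge\frac1{240}\min\{1,\Psi_n(\epsilon_1,\dots,\epsilon_d)\}.$$

Since always $\alpha\le1/4$, the two theorems determine the largest possible value of $\alpha(X,Z)$ up to absolute constants.

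**Corollary 1.** *Let $n\ge3$. Let $K(n,d)$ be the least constant such that $\alpha(X,Z)\le K(n,d)\sum_i\alpha(X,Y_i)$ in all $d$-path networks of size at most $n$. Put*
$$\kappa(n,d)=\frac{\sqrt n}{d\,\big((1+\sqrt n)^{1/d}-1\big)}.$$
*Then $\kappa(n,d)/240\le K(n,d)\le180\,\kappa(n,d)$. Hence, up to absolute constants, $K(n,d)$ equals $n^{1/2-1/(2d)}/d$ when $d\le\log n$, and $\sqrt n/\log n$ when $d\ge\log n$.*

**Proof:** The inequality of arithmetic and geometric means, applied to (7), gives $\Psi_n\le\kappa\sum_i\epsilon_i$, with equality when the $\epsilon_i$ are equal. The upper bound follows from Theorem 2. For the lower bound, apply Theorem 3 with $\epsilon_i=1/(d\kappa)$.

Finally, put $\ell=\log(1+\sqrt n)$. If $d\le\log n$, then $\ell/d\ge1/2$, and $e^{\ell/d}-1$ has the order of $n^{1/(2d)}$. If $d\ge\log n$, then $\ell/d\le1$, and $e^{\ell/d}-1$ has the order of $\ell/d$. ∎

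For example, fix $d$ and $0<c<1/2$. The condition $\alpha(X,Y_i)\le n^{-c}$ for all $i$ forces $\alpha(X,Z)\to0$ as $n\to\infty$ if and only if $d<1/(1-2c)$.

The proof of Theorem 2 has two ingredients. A small $\alpha$ makes large values of the likelihood ratio $L$ unlikely. On the other hand, as long as the accumulated likelihood ratio is moderate, Grothendieck's inequality limits what one more path can add.

### A. A Tail Bound for the Likelihood Ratio

**Lemma 1.** *Suppose that $X$ or $Y$ takes at most $n$ values, and put $a=4\alpha(X,Y)$. For $s\ge1$,*
$$U(s):=\sum_{(x,y):\,L(x,y)>s}\gamma(x,y)\le a\big(3\sqrt{n/s}+4n^{1/4}\big).\tag{8}$$
*Consequently, for $t\ge1$ and $m>0$,*
$$E\min\Big\{\log_+\frac{L(X,Y)}t,\ m\Big\}\le a\big(9\sqrt{n/t}+4(1+m)n^{1/4}\big).\tag{9}$$

**Proof:** By symmetry, assume that $X$ takes at most $n$ values. Order these values so that $\mu$ is nondecreasing. Fix $y$, and put
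$$v(x)=\gamma(x,y),\qquad\sigma_y=\|v\|_2,\qquad R_y=\max_I\Big|\sum_{x\in I}v(x)\Big|,$$
where $I$ ranges over initial segments of the order. We claim that
$$\sum_{x:\,L(x,y)>s}v(x)\le\frac{\sqrt{17}}2\,\sigma_y\sqrt{n/s}+R_y.\tag{10}$$

The entries of $v$ sum to zero, so the left side is at most $\frac12\|v\|_1\le\frac12\sqrt n\,\sigma_y$. This proves (10) when $s\le17$ or $\sigma_y=0$.

Otherwise, put $\tau=\sigma_y/\sqrt{n(s-1)}$, and consider the initial segment $I=\{x:\mu(x)\nu(y)\le\tau\}$. On $I$ we have $v\ge-\tau$, so
$$\sum_{x\in I}v(x)_+\le R_y+n\tau.$$
If $x\notin I$ and $L(x,y)>s$, then $v(x)>(s-1)\tau$. These points contribute at most $\sigma_y^2/((s-1)\tau)$. The total is at most $R_y+2\sigma_y\sqrt{n/(s-1)}$, which proves (10) because $s>17$.

Now we sum over $y$. By (5) with singleton blocks, $\sum_y\sigma_y\le\sqrt2\,a$. To treat $R_y$, put $b=\lceil\sqrt n\rceil$ and cut the ordered range of $X$ into at most $b$ consecutive blocks $B_l$, each of at most $b$ points. An initial segment consists of whole blocks and part of one more block. By the Cauchy–Schwarz inequality,
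$$R_y\le\sqrt b\,\Big(\sum_l\Big(\sum_{x\in B_l}v(x)\Big)^2\Big)^{1/2}+\sqrt b\,\sigma_y.$$
Applying (5) to both terms gives $\sum_yR_y\le2\sqrt{2b}\,a\le4n^{1/4}a$. Since $\sqrt{17/2}<3$, this proves (8).

For (9), let $\xi=\min\{\log_+(L/t),m\}$ and write $\theta=\gamma+\mu\times\nu$. The function $\xi$ vanishes unless $L>t$, and in that case $\xi\le L-1$. Hence
$$\sum_{x,y}\mu(x)\nu(y)\xi(x,y)\le U(t),\qquad \sum_{x,y}\gamma(x,y)\xi(x,y)=\int_0^mU(te^u)\,du.$$
Adding these and using (8) gives (9). ∎

### B. The Upper Bound

Truncating a likelihood ratio before taking its second moment is a standard device. The next lemma combines it with (6).

**Lemma 2.** *In a $d$-path network put $a_i=4\alpha(X,Y_i)$. For positive numbers $M_1,\dots,M_d$, let*
$$\eta=\Pr\{\Lambda_{i-1}(X,\mathbf Y)>M_i\text{ for some }1\le i\le d\}.$$
*Then*
$$4\alpha(X,\mathbf Y)\le2K_G\sum_{i=1}^da_i\sqrt{M_i}+4\eta.\tag{11}$$

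**Proof:** Let $\chi_i$ be the indicator that $\Lambda_{j-1}\le M_j$ for all $j\le i$. It depends only on $x,y_1,\dots,y_{i-1}$, and is nonincreasing in $i$. Define
$$\Lambda^*=1+\sum_{i=1}^d\chi_i\Lambda_{i-1}(L_i-1).$$
The sum telescopes to give $\Lambda^*=\Lambda_T$, where $T=\sum_i\chi_i$. Thus $\Lambda^*\ge0$, and $\Lambda^*=\Lambda_d$ when $\chi_d=1$.

Let $E_Q$ denote expectation over $\mathbf y$ with distribution $Q$. For each fixed $x$ we have $E_QL_i=1$, so $E_Q\Lambda^*=E_Q\Lambda_d=1$. Using (4),
$$E_Q|\Lambda_d-\Lambda^*|=2E_Q(\Lambda_d-\Lambda^*)_+\le2E_Q[\Lambda_d(1-\chi_d)]=2\Pr\{\chi_d=0\mid X=x\}.\tag{12}$$

By (2) and (4), there is a function $F$ with $|F|\le2$ and $EF(X)=0$ such that
$$4\alpha(X,\mathbf Y)=E_Q\Big|\sum_x\mu(x)F(x)\Lambda_d\Big|.$$
By (12), replacing $\Lambda_d$ with $\Lambda^*$ changes the right side by at most $4\eta$. The constant term of $\Lambda^*$ contributes nothing, since $EF(X)=0$. Put $h_{i,x}=F(x)\chi_i\Lambda_{i-1}$, a function of $y_1,\dots,y_{i-1}$. Taking the expectation over $y_i$ in the $i$th term, we obtain
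$$4\alpha(X,\mathbf Y)\le4\eta+\sum_{i=1}^dE_Q\sum_{y}\Big|\sum_x\gamma_i(x,y)h_{i,x}\Big|,\tag{13}$$
where $y$ runs over the range of $Y_i$.

Fix $i$. For every $x$,
$$E_Qh_{i,x}^2\le4M_iE_Q\Lambda_{i-1}=4M_i.$$
Apply (6) in $L^2(Q)$ with
$$u_x=\frac{h_{i,x}}{2\sqrt{M_i}},\qquad w_y=\operatorname{sign}\Big(\sum_x\gamma_i(x,y)h_{i,x}\Big).$$
It shows that the $i$th term of (13) is at most $2K_Ga_i\sqrt{M_i}$. ∎

**Proof of Theorem 2:** Put $a_i=4\alpha(X,Y_i)$ and $p=\Psi_n(a_1,\dots,a_d)$. By homogeneity, it suffices to prove $4\alpha(X,\mathbf Y)\le180p$. If all $a_i$ vanish, then $X$ and $\mathbf Y$ are independent by (4). So assume $p>0$, and order the paths so that $a_d$ is largest. Define
$$r_i=1+\frac{\sqrt n\,a_i}p,\qquad m_i=1-\frac1{r_i},\qquad t_i=r_i^2e^{-m_i}.$$
Then $\prod_ir_i=1+\sqrt n$ and $0\le m_i<1$. Also $t_i\ge1$, because $m_i\le\log r_i$. We apply Lemma 2 with
$$m=1+\sum_{i<d}m_i,\qquad M_i=e^m\prod_{j<i}t_j.$$

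*Step 1: All paths but the last have small total weight.* Put $r=(1+\sqrt n)^{1/2}$. For $i<d$ we have $r_i^2\le r_ir_d\le r^2$. Convexity of the exponential gives $r_i-1\le(r-1)\log r_i/\log r$. Summing,
$$\sum_{i<d}(r_i-1)\le2(r-1)\le2n^{1/4},$$
and therefore
$$\sum_{i<d}a_i\le2p\,n^{-1/4}.\tag{14}$$

*Step 2: The truncation error.* Let $\xi_i=\min\{\log_+(L_i(X,Y_i)/t_i),m\}$. If $\sum_{i<d}\xi_i<m$, then none of these minima equals $m$, and $\Lambda_{i-1}\le M_i$ for all $i\le d$. By Markov's inequality,
$$\eta\le\frac1m\sum_{i<d}E\xi_i.$$
Our choice of $t_i$ gives
$$a_i\sqrt{n/t_i}=p\,m_ie^{m_i/2}\le\sqrt e\,p\,m_i.$$
Now use (9), (14) and $m\ge1$:
$$\eta\le9\sqrt e\,p\,\frac{\sum_{i<d}m_i}m+\frac{4(1+m)}m\,n^{1/4}\sum_{i<d}a_i\le(9\sqrt e+16)p\le31p.\tag{15}$$

*Step 3: The main term.* Put $S_i=\sum_{j>i}m_j$. We have
$$\sqrt{M_i}\le\sqrt e\;e^{S_{i-1}/2}\prod_{j<i}r_j,\qquad a_i=\frac{p\,m_ir_i}{\sqrt n},$$
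and
$$\prod_{j\le i}r_j=(1+\sqrt n)\prod_{j>i}(1-m_j)\le(1+\sqrt n)e^{-S_i}.$$
Since $S_i=S_{i-1}-m_i$ and $m_i<1$, it follows that
$$a_i\sqrt{M_i}\le\sqrt e\,(1+n^{-1/2})\,p\,m_ie^{m_i}e^{-S_{i-1}/2}\le e^{3/2}(1+n^{-1/2})\,p\int_{S_i}^{S_{i-1}}e^{-u/2}\,du.$$
The intervals of integration do not overlap, and $n\ge2$. Hence
$$\sum_ia_i\sqrt{M_i}\le2e^{3/2}(1+2^{-1/2})p\le15.4\,p.\tag{16}$$

Substituting (15) and (16) in (11) gives
$$4\alpha(X,\mathbf Y)\le(2\cdot1.8\cdot15.4+4\cdot31)p\le180p.\qquad∎$$

### C. A Matching Construction

**Proof of Theorem 3:** We may assume that $p=\Psi_n(\epsilon_1,\dots,\epsilon_d)$ is positive. Put
$$r_i=1+\frac{\sqrt n\,\epsilon_i}p,\qquad b_i=2\log_2r_i,\qquad w=\min\{1,p/4\},\qquad k=2\Big\lfloor\frac{n-1}2\Big\rfloor.$$
Then $\sum_ib_i\ge\log_2n$. The integer $k$ is even, and $n/2\le k\le n-1$.

Let $X$ equal $0$ with probability $1-w$, and equal each of $1,\dots,k$ with probability $w/k$. Independently of $X$, and independently for different $i$, make the following choices.

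- If $b_i\ge1$, set $N_i=\lceil b_i\rceil$. If $b_i<1$, set $N_i=2$ with probability $b_i$, and $N_i=0$ otherwise.
- Given $N_i$, choose a uniformly random map $H_i:\{0,\dots,k\}\to\{0,1\}^{N_i}$.

Define
$$Y_i=\big(N_i,\ H_i|_{\{1,\dots,k\}},\ H_i(X)\big).$$
These variables are conditionally independent given $X$. When $X=0$, the last component of $Y_i$ is a fresh uniform string.

*Step 1: Each link is weak.* This is the calculation behind the leftover hash lemma. Let $|F|\le2$ and $EF(X)=0$, and let $\theta_i$ be the joint distribution of $(X,Y_i)$. For a value $y=(N,h,u)$ of $Y_i$, the condition $EF(X)=0$ gives
$$\sum_xF(x)\theta_i(x,y)=\Pr\{N,h\}\,\frac wk\sum_{x=1}^kF(x)\big(\mathbf 1\{h(x)=u\}-2^{-N}\big),$$
where $\Pr\{N,h\}$ is the probability of the first two components.

For fixed $N,u$ and random $h$, the summands are independent and centered. Each has variance at most $4\cdot2^{-N}(1-2^{-N})$. Apply the Cauchy–Schwarz inequality and sum over the $2^N$ values of $u$. By (2),
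$$4\alpha(X,Y_i)\le\frac{2w}{\sqrt k}\,E\sqrt{2^{N_i}-1}.$$

If $b_i\ge1$, then $r_i\ge\sqrt2$, and the expectation is at most $\sqrt2\,r_i\le5(r_i-1)$. If $b_i<1$, it equals $\sqrt3\,b_i\le(2\sqrt3/\log2)(r_i-1)\le5(r_i-1)$. In both cases
$$\alpha(X,Y_i)\le\frac{5w}{2p}\sqrt{\frac nk}\;\epsilon_i\le\frac{5\sqrt2}8\,\epsilon_i\le\epsilon_i.$$

*Step 2: Together the links reveal enough bits.* Let $B$ count the indices with $b_i<1$ and $N_i=2$. Its mean is $\lambda=\sum_{i:b_i<1}b_i$, and its variance is at most $\lambda$. By Cantelli's inequality, with probability at least $1/2$,
$$2B\ge2\lambda-2\sqrt\lambda\ge\lambda-1.$$
On this event, $N_{\rm tot}:=\sum_iN_i\ge\log_2n-1$.

Call $x\in\{1,\dots,k\}$ *consistent* if $H_i(x)=H_i(X)$ for all $i$. The set of consistent points is determined by $\mathbf Y$. Condition on a value $X\ge1$ and on values of the $N_i$ with $N_{\rm tot}\ge\log_2n-1$. The probability that $X$ is the only consistent point is then
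$$(1-2^{-N_{\rm tot}})^{k-1}\ge(1-2/n)^{n-2}\ge e^{-2}.$$
So the event $\mathcal E$ that $X\ge1$ and $X$ is the only consistent point has probability at least $w/(2e^2)$.

*Step 3: The output.* Let $f(0)=0$, and let $f$ take each of the values $\pm1$ on half of $\{1,\dots,k\}$. Thus $Ef(X)=0$. Let $Z\in\{-1,1\}$ be the sign of $E[f(X)\mid\mathbf Y]$, with ties broken in a fixed way. Then
$$E[f(X)Z]=\sum_{\mathbf y}\Big|\sum_{x=1}^kf(x)\Pr\{X=x,\mathbf Y=\mathbf y\}\Big|\ge\Pr(\mathcal E),$$
because for a value $\mathbf y$ with exactly one consistent point the inner sum has exactly one nonzero term. By (2),
$$\alpha(X,Z)\ge\frac w{8e^2}\ge\frac{\min\{1,p\}}{240}.\qquad∎$$

## V. Inequalities for the Beta- and Phi-Mixing Coefficients

The remaining coefficients are easier to treat. The first result is a routine consequence of the subadditivity of total variation for product measures, and is included for comparison.

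**Theorem 4.** *Every $d$-path network satisfies*
$$\beta(X,Z)\le2\sum_i\beta(X,Y_i),\qquad\phi(Z|X)\le2\sum_i\phi(Y_i|X).$$
*Conversely, given $\epsilon_1,\dots,\epsilon_d\ge0$, there is a network with $X$ binary, $\beta(X,Y_i)=\phi(Y_i|X)\le\epsilon_i$, and*
$$\beta(X,Z)=\phi(Z|X)\ge0.4\min\Big\{1,\sum_i\epsilon_i\Big\}.$$

**Theorem 5.** *In a $d$-path network, let $\delta=\min_x\mu(x)$. Then*
$$1+\frac{\phi(X|Z)}\delta\le\prod_{i=1}^d\Big(1+\frac{\phi(X|Y_i)}\delta\Big).\tag{17}$$
*Conversely, let $n\ge2$ and $0\le\epsilon_i\le1-1/n$, and put $G=(\prod_i(1+n\epsilon_i)-1)/n$. There is a network with $X$ uniform on $n$ values, $\phi(X|Y_i)=\epsilon_i$, and $\phi(X|Z)\ge\frac14\min\{1,G\}$.*

For uniform $X$, inequality (17) reads $\phi(X|Z)\le G$, so it has the optimal order.

**Proof of Theorem 4:** Put $c_i(x)=\rho(P_{Y_i|X=x},\nu_i)$. Changing one factor at a time gives
$$\rho(P_{\mathbf Y|X=x},Q)\le\sum_ic_i(x).$$
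By convexity, $\rho(P_{\mathbf Y},Q)\le\sum_iEc_i(X)$. Therefore
$$\rho(P_{\mathbf Y|X=x},P_{\mathbf Y})\le\sum_i\big(c_i(x)+Ec_i(X)\big).$$
By (3), averaging over $x$ gives the first inequality, and maximizing over $x$ gives the second.

For the converse, let $X$ be a fair bit. Independently for each $i$, let $Y_i$ reveal $X$ with probability $\min\{1,2\epsilon_i\}$, and be an erasure otherwise. Take $Z=\mathbf Y$. For an erasure channel with this input, both coefficients equal half the probability that the bit is revealed. For $Z$ this is at least $\frac12(1-e^{-2\sum_i\epsilon_i})$, which gives the claim. ∎

**Proof of Theorem 5:** Write $\phi_i=\phi(X|Y_i)$ and $D=\delta(\prod_i(1+\phi_i/\delta)-1)$. Note that $D\ge\sum_i\phi_i$.

Fix a value $\mathbf y$ of positive probability, and put $u_i(x)=L_i(x,y_i)-1\ge-1$. With expectations taken under $\mu$, formula (3) gives
$$E(u_i)_+=E(-u_i)_+\le\phi_i.$$
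In particular, $(u_i)_+\le\phi_i/\delta$ pointwise. The conditional distribution of $X$ given $\mathbf y$ has density $\Lambda/c$ with respect to $\mu$, where $\Lambda=\prod_i(1+u_i)$ and $c=E\Lambda$.

If $c\ge1$, its total variation distance from $\mu$ is
$$E(\Lambda/c-1)_+\le E\prod_i\big(1+(u_i)_+\big)-1\le\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\delta^{1-|S|}\prod_{i\in S}\phi_i=D.$$
If $c<1$, the distance is
$$E(1-\Lambda/c)_+\le E(1-\Lambda)_+\le\sum_iE(-u_i)_+\le D.$$
By (3), $\phi(X|\mathbf Y)\le D$, which proves (17).

For the converse, let $X$ be uniform on $\{1,\dots,n\}$. Independently for each $i$, let $Y_i=X$ with probability $1/n+\epsilon_i$, and let $Y_i$ be uniform on the other values otherwise. Then $\phi(X|Y_i)=\epsilon_i$.

Let $Z$ indicate the event $Y_1=\dots=Y_d=1$. This event has conditional probability $n^{-d}(1+nG)$ given $X=1$, and at most $n^{-d}$ given any other value of $X$. Hence
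$$\phi(X|Z)\ge\frac{1+nG}{n+nG}-\frac1n=\frac{n-1}n\cdot\frac G{1+G}\ge\frac14\min\{1,G\}.\qquad∎$$

## VI. Concluding Remarks

Along a single path, the three mixing coefficients obey data processing inequalities of the same form. Across parallel paths they behave differently. The coefficients $\beta(X,Z)$ and $\phi(Z|X)$ remain subadditive up to a factor of two. The coefficient $\phi(X|Z)$ obeys a multiplicative bound governed by the smallest atom of $X$. The coefficient $\alpha(X,Z)$ is governed by the alphabet size through (7), and Theorems 2 and 3 give its worst case up to absolute constants.

The alphabet size can be traded for a bound on the densities, an assumption that [1] uses in its estimation results. If $L_i\le M$ for every $i$, then Lemma 2 with $M_i=M^{i-1}$ gives
$$\alpha(X,Z)\le2K_G\sum_iM^{(i-1)/2}\,\alpha(X,Y_i)$$
for finite alphabets of any size. In Theorem 1 we have $L_i\le q+1$, so for fixed $d$ the power $(d-1)/2$ of $M$ cannot be lowered.

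Some questions remain. We have not tried to optimize the constants $180$ and $1/240$, and the exact value of $K(n,d)$ is open. Also, when the prescribed $\epsilon_i$ are very small, the construction in Theorem 3 uses a nonuniform $X$ and large alphabets for the $Y_i$. Theorem 1 shows that, for each fixed $d$ and infinitely many $n$, the order of $K(n,d)$ is already attained with all variables uniform on $n$ values, as they would be after percentile binning. The largest value of $\alpha(X,Z)$ for arbitrary $\epsilon_1,\dots,\epsilon_d$ under that restriction is not determined here.
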